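# Testing the fit of relational models of growing dimension: the exact threshold for the Pearson statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a fixed relational model, the Pearson and Bregman statistics are known to be asymptotically chi-squared when all expected counts tend to infinity. Here the model is allowed to grow in an arbitrary way. With $I$ cells, $J$ parameters and $K=I-J$ degrees of freedom, the chi-squared approximation of the Pearson statistic is shown to hold uniformly over all designs when the smallest expected count is of larger order than $\sqrt{IJ/K}$. For $I\le 2^J$, this condition is also necessary for uniform validity. Sufficiency follows from a finite sample bound in terms of leverages, which permits small expected counts. The bound covers Poisson and multinomial sampling, including the curved families that arise without the overall effect. Where the bound tends to zero, it also gives a necessary and sufficient condition for the Bregman statistic.

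## 1 Introduction

A relational model (Klimova, Rudas and Dobra, 2012) on $I$ cells is specified by a $J\times I$ design matrix $\mathbf A$ of full row rank, whose rows are the indicators of subsets covering the cells. The model requires that
$$\log\lambda=\mathbf A'\theta\qquad\text{or}\qquad\log p=\mathbf A'\theta,$$
according to whether the cell parameters are Poisson intensities or multinomial probabilities. It has the overall effect if the constant vectors belong to the row space of $\mathbf A$. A model for probabilities without this effect is a curved exponential family.

The computation and existence of the maximum likelihood estimate (MLE) were treated by Klimova and Rudas (2015, 2016a). Klimova and Rudas (2016b, Theorems 5.3 and 5.4) showed that the Pearson statistic and the likelihood ratio, or Bregman, statistic converge in distribution to $\chi^2_K$, where $K=I-J$. In their theorems the design is fixed. Either the smallest intensity tends to infinity, or the probabilities are fixed and the sample size tends to infinity. Forcina (2017) studied further tests for a fixed curved model.

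The present paper determines how large the expected counts have to be when the design varies too. If $m$ is the smallest expected count, the condition for the Pearson statistic is
$$\delta:=\frac1m\sqrt{\frac{IJ}{K}}\longrightarrow0.\tag{1}$$
Nothing else is assumed about the design or about the ratios of the expected counts.

Section 2 explains this condition informally. Section 3 introduces the quantities that govern the approximation, and Section 4 derives an expansion of the MLE. The main result, Theorem 5.3, is proved in Section 5. It bounds the approximation error for every model and implies that (1) is sufficient. Section 6 shows that (1) cannot be weakened. The lemmas are proved in the Appendix.

These results relate to earlier work as follows. For a simple hypothesis, a growing number of cells was considered by Morris (1975) and Rempała and Wesołowski (2016), among others, and error bounds were given by Gaunt, Pickett and Reinert (2017). Osius and Rojek (1992) allowed a fixed number of estimated parameters, and Koehler (1986) treated log-linear models with closed form estimates. Their normal limits, with adjusted moments, extend to tables in which all expected counts are bounded. That regime is not covered here.

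The closest predecessor is Haberman (1977), who gave sufficient conditions for the usual asymptotics in log-linear models of growing dimension with small expected counts. Two devices used below go back to his work and to Portnoy (1988): bounding the coordinates of a vector by its information norm, and locating the MLE by a fixed point argument. For likelihood ratio statistics, growth conditions were obtained by Portnoy (1988), and exact thresholds in normal theory problems by He, Meng, Zeng and Xu (2021). The leading term of the mean correction of the Bregman statistic is classical (Williams, 1976). What appears to be new here is the exact threshold for the Pearson statistic with estimated parameters, together with a bound that holds for all designs, curved or not.

## 2 On the scope and meaning of the results

Condition (1) takes the following forms.

| Size of the model | Requirement on the smallest expected count |
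|---|---|
| $J$ bounded, $I$ arbitrary | $m\to\infty$ |
| $J\le K$ | $m/\sqrt J\to\infty$ |
| $J\ge K$ | $m\sqrt K/J\to\infty$ |

Thus, unless the parameters outnumber the degrees of freedom, the requirement depends on the number of parameters and not on the number of cells.

The threshold comes from the bias of the fitted values. The logarithm of a count with mean $m$ is too small, on average, by about $1/(2m)$. A design can collect this bias from about $J$ cells and pass it on to the fitted values of $K$ other cells. These fitted values are denominators in the Pearson statistic, which then increases by an amount of order $\sqrt{IJ}/m$. The increase is negligible compared to the standard deviation $\sqrt{2K}$ exactly when (1) holds.

The Bregman statistic has an additional bias of about $1/(6\lambda_i)$ in each cell, even when nothing is estimated. Simulations have long indicated that it is the less accurate of the two in sparse tables (Agresti and Yang, 1987). Section 5 gives a sequence of Aitchison–Silvey independence models, with a fixed smallest intensity, for which the Pearson test has the correct asymptotic level while the Bregman test rejects the true model with probability tending to one.

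## 3 Estimation and testing in large relational models

Throughout, $1\le J<I$ and the model is true. In Sections 3–5, $\mathbf A$ may be any real matrix of rank $J$. For intensities, $Y\sim Pois(\lambda)$ has independent components. For probabilities, $Y\sim Mult(N,p)$, and the notation $\lambda=Np$, $\hat\lambda=N\hat p$ is used. In both cases $m=\min_i\lambda_i$. Let
$$X^2(Y,\mu)=\sum_i\frac{(Y_i-\mu_i)^2}{\mu_i},\qquad B(Y,\mu)=2\sum_i\Big\{Y_i\log\frac{Y_i}{\mu_i}-(Y_i-\mu_i)\Big\}.$$
The test statistics are $X^2=X^2(Y,\hat\lambda)$ and $B=B(Y,\hat\lambda)$. On samples without an MLE they may be given any values, for instance the augmented ones of Klimova and Rudas (2016b).

Products, powers and functions of vectors are taken componentwise. The norm $\|\cdot\|$ is Euclidean, and $\Delta[y]$ is the diagonal matrix with diagonal $y$. The letter $C$ denotes absolute constants. Outside Section 6, the constants in $O(\cdot)$ are absolute as well.

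Put $s=\lambda^{-1/2}$. Let $\mathbf H$ be the orthogonal projection onto
$$\mathcal M=\{\lambda^{1/2}\,(\mathbf A'\theta):\theta\in\mathbb R^J\}.$$
The leverages $h_i=H_{ii}$ lie in $[0,1]$ and sum to $J$. With $a_i$ denoting the $i$th column of $\mathbf A$, let
$$v_i=h_i/\lambda_i=a_i'(\mathbf A\Delta[\lambda]\mathbf A')^{-1}a_i.$$
Set $D=\|\mathbf H\lambda^{1/2}\|$ for probabilities and $D=\infty$ for intensities. Define
$$S=\sum_i\frac1{\lambda_i},\qquad U=\sum_i\frac{h_i^2}{\lambda_i}+\frac{J^2}{D^2},\qquad V=\sum_iv_i^2,\qquad q=\max_iv_i,$$
and
$$\varepsilon=V+qU+\frac{S(1+U)}{K}.\tag{2}$$
The quantity $\varepsilon$ can be small even if some expected counts are small, provided that those cells have low leverage. Note that $\varepsilon\le1$ implies $q\le1$, and that $\sum_iv_i\le\sqrt{SU}$ by the Cauchy–Schwarz inequality.

The number $1/D$ measures the curvature introduced by the constraint $\sum_ip_i=1$. With the overall effect, $D^2=N$. The next lemma controls it for every design.

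**Lemma 3.1.** Under any model for probabilities, $D^2\ge I^2/(32S)$.

**Corollary 3.2.** Under both sampling schemes, $U\le33S$, $(J+U)/D^2\le32\varepsilon$, and
$$\varepsilon\le67\delta^2+\frac{I}{Km}\le67\delta^2+2\delta.$$

*Proof.* By the lemma, $J^2/D^2\le32(J/I)^2S$, which gives the first claim. The second follows from $(J+U)/D^2\le32S(1+U)J/I^2$. For the third, insert
$$S\le I/m,\qquad q\le1/m,\qquad V\le J/m^2,\qquad U\le33J/m$$
into (2), and use $J/m^2\le\delta^2$ and $I\le2JK$. ∎

The difference between the two statistics will be described by
$$b=\mathbb E\{B(Y,\lambda)-X^2(Y,\lambda)\}.$$

**Lemma 3.3.** One has $\operatorname{Var}\{B(Y,\lambda)-X^2(Y,\lambda)\}\le CS$, $|b|\le CS$, and
$$b=\frac16\Big(S-\frac1N\Big)+O\Big(\sum_i\lambda_i^{-3/2}\Big),$$
where the term $1/N$ is omitted for intensities.

## 4 Asymptotic expansion of the MLE

The two sampling schemes are treated together. For probabilities, let $e=p^{1/2}$ and $n=\mathbf H\lambda^{1/2}/D$, which are unit vectors. For intensities, let $e=n=0$. Put
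$$\mathbf P=\mathbf H-nn',\qquad\mathbf R=\mathbf I-\mathbf P-ee'.$$
Since $\mathbf He$ is a multiple of $n$, one has $\mathbf Pe=0$. Hence $\mathbf P$ and $\mathbf R$ are orthogonal projections with $\mathbf{PR}=0$ and $\mathbf Re=0$, and the rank of $\mathbf R$ is $K$ in both cases. Define
$$Z=s(Y-\lambda),\qquad u=\mathbf PZ,\qquad r=\mathbf RZ,\qquad\zeta=\langle n,r\rangle.$$
As $\langle e,Z\rangle=0$, it follows that $Z=u+r$ and $\mathbf HZ=u+\zeta n$.

The $i$th columns of $\mathbf H$ and $\mathbf P$ have norm at most $\sqrt{h_i}$. Therefore, for $w\in\mathcal M$ and any $y$,
$$|s_iw_i|\le\sqrt q\,\|w\|,\qquad\|\mathbf H(sy)\|\le\sqrt q\sum_i|y_i|,\qquad\max(H_{ik}^2,P_{ik}^2)\le h_ih_k.\tag{3}$$
Let $\Gamma$ be the operator norm of $\mathbf H\Delta[s^2r^2]\mathbf H$.

**Lemma 4.1.** If $q\le1$, then
$$\mathbb Eu_i^4\le4h_i^2,\quad\mathbb Eu_i^2r_i^2\le2h_i,\quad\mathbb E\|\mathbf H(sr^2)\|^2\le4S,\quad\mathbb E\Gamma^2\le4qS,\quad\mathbb E\zeta^4\le7.$$

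The nonlinear part of the MLE will be bounded in terms of
$$\Lambda=\|su^2\|+(\|u\|^2+\zeta^2)/D.$$

**Theorem 4.2.** Let $\varepsilon\le1$. Then $\mathbb E\Lambda^2\le CU$. There is an event $\mathscr E$ with $\mathbb P(\mathscr E)\ge1-C\varepsilon$, on which $\sqrt q\,\Lambda\le1/200$, the MLE exists, and
$$\hat\lambda=\lambda\exp(sx),\qquad x=u+w,\qquad w\in\mathcal M,$$
where
$$\|w\|\le10\Lambda,\qquad\|sx^2\|\le3\Lambda,\qquad\max_i|s_ix_i|\le1.\tag{4}$$

*Proof.* By Lemma 4.1, $\mathbb E\|su^2\|^2\le4U$ and
$$\mathbb E\|u\|^4\le\Big(\sum_i(\mathbb Eu_i^4)^{1/2}\Big)^2\le4J^2.$$
Together with $\mathbb E\zeta^4\le7$, this gives $\mathbb E\Lambda^2\le CU$. Let $\mathscr E$ be the event that
$$\max_i|s_iu_i|\le\frac12,\qquad\sqrt q\,\Lambda\le\frac1{200},\qquad\frac{\|u\|+|\zeta|+\Lambda}{D}\le\frac1{200}.$$
By Markov's inequality and Corollary 3.2, its complement has probability at most
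$$64V+CqU+C(J+U)/D^2\le C\varepsilon.$$

Assume that $\mathscr E$ occurs. For $w\in\mathcal M$ with $\|w\|\le10\Lambda$, put $x=u+w$ and
$$g=\lambda^{1/2}\{\exp(sx)-1-sx\},\qquad\sigma=\frac{\langle\lambda^{1/2},g\rangle}{D},\qquad\tau=\frac{\langle n,g\rangle-\sigma-\zeta}{D+\zeta}.\tag{5}$$
For intensities, $\sigma=\tau=0$. Consider the continuous map
$$\Phi(w)=\tau u-\mathbf Pg-\sigma n\in\mathcal M.$$

It is shown first that $\Phi$ maps the ball into itself. By (3), $|s_iw_i|\le1/20$. Thus $|s_ix_i|\le1$, and $0\le g\le sx^2$ componentwise. Consequently,
$$\|g\|\le\|sx^2\|\le2\|su^2\|+2\sqrt q\,\|w\|^2\le3\Lambda,$$
$$0\le\sigma\le\|x\|^2/D\le(2\|u\|^2+200\Lambda^2)/D\le3\Lambda.$$
Further, $|\tau|\le2(6\Lambda+|\zeta|)/D<1$, and
$$\|\tau u\|\le\frac{12\Lambda\|u\|}{D}+\frac{\|u\|^2+\zeta^2}{D}\le2\Lambda.$$
So $\|\Phi(w)\|\le8\Lambda$. By Brouwer's theorem, $\Phi$ has a fixed point $w$, and (4) holds at this point.

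It remains to verify that
$$\tilde\lambda=\lambda\exp(sx)=\lambda+\lambda^{1/2}(x+g)$$
is the MLE. For intensities, the fixed point equation reads $\mathbf H(x+g)=\mathbf HZ$. For probabilities, it gives
$$\langle\lambda^{1/2},x\rangle=D\langle n,x\rangle=-\langle\lambda^{1/2},g\rangle,$$
so that $\sum_i\tilde\lambda_i=N$. It also gives
$$\mathbf H(s\tilde\lambda)=(1+\tau)u+(D-\sigma+\langle n,g\rangle)n=(1+\tau)\{u+(D+\zeta)n\}=(1+\tau)\mathbf H(sY).$$
In both cases, then, $\tilde\lambda$ corresponds to a point of the model, and $\mathbf A\tilde\lambda=(1+\tau)\mathbf AY$ with $1+\tau>0$.

Any other point of the model has expected counts $\tilde\lambda\exp(y)$, for some $y\ne0$ in the row space of $\mathbf A$. For such a $y$,
$$(1+\tau)\langle Y,y\rangle=\langle\tilde\lambda,y\rangle<\sum_i\tilde\lambda_i\{\exp(y_i)-1\}.$$
For intensities, $\tau=0$, and the inequality says that the other point has smaller likelihood. For probabilities, the right hand side is zero, so $\langle Y,y\rangle<0$ and the conclusion is the same. ∎

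In particular, $s(\hat\lambda-\lambda)=\mathbf PZ+O_p(\sqrt U)$ as $\varepsilon\to0$. The covariance matrix $\mathbf P$ of the leading term depends on $\lambda$. It differs in general from the parameter-free matrix stated in Theorem 4.5 of Klimova and Rudas (2016b), which is not used here.

## 5 Approximate distributions of the Pearson and Bregman statistics

Two distances of a random variable $W$ from $\chi^2_K$ will be used:
$$\rho(W)=\sup_t|\mathbb P(W\le t)-\mathbb P(\chi^2_K\le t)|,$$
$$\rho_*(W)=\sup_f\Big|\mathbb Ef\Big(\frac{W-K}{\sqrt K}\Big)-\mathbb Ef\Big(\frac{\chi^2_K-K}{\sqrt K}\Big)\Big|.$$
The second supremum is over twice continuously differentiable $f$ with $|f|,|f'|,|f''|\le1$.

The density of $\chi^2_K$ is at most $C/\sqrt K$ for $K\ge2$, and at most $C/\sqrt t$ at the point $t$ for $K=1$. Hence, for any $W,\tilde W$ and $h>0$,
$$\rho(\tilde W)\le\rho(W)+\mathbb P(|\tilde W-W|>h\sqrt K)+C\sqrt h.\tag{6}$$
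If $K\ge2$, then $\sqrt h$ may be replaced by $h$.

Both statistics will be expanded around $\|r\|^2$. The first lemma bounds the cubic terms of the expansions, and the second deals with the leading term.

**Lemma 5.1.** If $q\le1$, then for $j=1,2,3$,
$$\mathbb E\big|\langle s,u^jr^{3-j}\rangle\big|\le C\sqrt{S(1+U)}.$$

**Lemma 5.2.** One has $\rho(\|r\|^2)\le C(S/K)^{1/6}$ and $\rho_*(\|r\|^2)\le C(S/K)^{1/2}$.

**Theorem 5.3.** Consider any relational model for intensities or for probabilities, with or without the overall effect, and let $\varepsilon$ be given by (2). The MLE exists with probability at least $1-C\varepsilon$, and
$$\rho(X^2)+\rho(B-b)\le C\varepsilon^{1/6},\qquad\rho_*(X^2)+\rho_*(B-b)\le C\varepsilon^{1/2}.$$
The constant does not depend on $I$, $J$, $\mathbf A$, the true parameter or the sample size.

*Proof.* It may be assumed that $\varepsilon\le1$. Work on the event $\mathscr E$ of Theorem 4.2, with $g$ as in (5) and $\eta=sx$. All remainders will be bounded by multiples of
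$$\Omega=\|sur\|^2+(1+\Gamma)\Lambda^2+\Lambda\|\mathbf H(sr^2)\|+\Lambda|\zeta|.$$
Since $w\in\mathcal M$,
$$\|swr\|^2\le\Gamma\|w\|^2,\qquad\langle sw,r^2\rangle=\langle w,\mathbf H(sr^2)\rangle,\qquad\langle r,w\rangle=\zeta\langle n,w\rangle.$$
By (4), these three quantities are $O(\Omega)$. So are $\|\eta r\|^2$, $\|w\|^2$, $\|g\|^2$ and $\|sx^2\|^2$.

The Pearson statistic is expanded first. Because $s(Y-\hat\lambda)=r-w-g$ and $|\eta_i|\le1$,
$$\begin{aligned}X^2&=\sum_i\exp(-\eta_i)(r_i-w_i-g_i)^2\\&=\|r\|^2-\langle\eta,r^2\rangle-2\langle r,w+g\rangle+O(\|\eta r\|^2+\|w+g\|^2).\end{aligned}$$
Componentwise, $|g-sx^2/2|\le|\eta|sx^2$ and $s(x^2-u^2)/2=w(su+sw/2)$. Thus
$$|\langle r,g-su^2/2\rangle|\le\|\eta r\|\,\|sx^2\|+\|w\|(\|sur\|+\|swr\|)=O(\Omega).$$
It follows that
$$X^2=\|r\|^2-\langle s,ur^2\rangle-\langle s,u^2r\rangle+O(\Omega).\tag{7}$$

For the Bregman statistic, the definition and Taylor's theorem give
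$$\begin{aligned}B(Y,\lambda)-B&=2\langle Z,x\rangle-2\sum_i\lambda_i\{\exp(\eta_i)-1-\eta_i\}\\&=2\langle Z,x\rangle-\|x\|^2-\tfrac13\langle s,x^3\rangle+O(\|sx^2\|^2).\end{aligned}$$
Here $2\langle Z,x\rangle-\|x\|^2=\|u\|^2-\|w\|^2+2\langle r,w\rangle$, and
$$|\langle s,x^3-u^3\rangle|\le2\|w\|(\|sx^2\|+\|su^2\|)=O(\Omega).$$
As $X^2(Y,\lambda)=\|u\|^2+\|r\|^2$, one obtains
$$B-b=\|r\|^2+\{B(Y,\lambda)-X^2(Y,\lambda)-b\}+\tfrac13\langle s,u^3\rangle+O(\Omega).\tag{8}$$

The remainder is estimated next. On $\mathscr E$, $\Gamma\Lambda^2\le\Gamma\Lambda/\sqrt q$. Lemma 4.1, the bound $\mathbb E\Lambda^2\le CU$ and the Cauchy–Schwarz inequality yield
$$\mathbb E(\Omega\,1_{\mathscr E})\le C\Big(\sum_iv_i+U+\sqrt{SU}+\sqrt U\Big)\le C\sqrt{S(1+U)},$$
where $\sum_iv_i\le\sqrt{SU}$ and $U\le33S$ were used. Applying Lemmas 3.3 and 5.1 to the other terms of (7) and (8) gives
$$\mathbb E\Big[\big(\,|X^2-\|r\|^2|+|B-b-\|r\|^2|\,\big)1_{\mathscr E}\Big]\le C\sqrt{S(1+U)}\le C\sqrt{\varepsilon K}.$$
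The bounds on $\rho_*$ now follow from Lemma 5.2 and $\mathbb P(\mathscr E)\ge1-C\varepsilon$. The bounds on $\rho$ follow in the same way, using Markov's inequality and (6) with $h=\varepsilon^{1/3}$. ∎

Section 6 shows that the order $\varepsilon^{1/2}$ cannot be improved. No optimality is claimed for the exponent $1/6$.

**Corollary 5.4.** Consider an arbitrary sequence of relational models and true parameters.

(i) If $\varepsilon\to0$, and in particular if (1) holds, then $\rho(X^2)\to0$.

(ii) If $\varepsilon\to0$, then $\rho(B)\to0$ if and only if $b=o(\sqrt K)$. If also $m\to\infty$, this is equivalent to $S=o(\sqrt K)$.

The same statements hold conditionally on the existence of the MLE.

*Proof.* Part (i) follows from Theorem 5.3 and Corollary 3.2.

By the theorem, $\rho(B)\to0$ is equivalent to $\rho(\chi^2_K+b)\to0$. This holds if $b/\sqrt K\to0$, by (6). It fails otherwise, because the laws of $(\chi^2_K-K)/\sqrt K$ are tight and no probability law is invariant under a nonzero shift. If $m\to\infty$, Lemma 3.3 shows that $b/S$ is eventually bounded away from zero and infinity; for probabilities, use $1/N\le S/I^2\le S/4$.

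Finally, the MLE exists with probability tending to one, so conditioning does not affect these limits. ∎

For a fixed design and $m\to\infty$, both $\delta$ and $S$ tend to zero. Theorems 5.3 and 5.4 of Klimova and Rudas (2016b) are therefore special cases.

As an illustration, consider the independence model of Aitchison and Silvey (1960) for intensities, with $J\to\infty$ features. The cells are the $2^J-1$ nonempty sets of features. Let a set of $k$ features have intensity $\beta^k$, where $\beta>1$ is fixed, so that $m=\beta$ does not grow.

The matrix $(1+\beta)^{-J}\mathbf A\Delta[\lambda]\mathbf A'$ is the second moment matrix of $J$ independent Bernoulli variables with mean $\beta/(1+\beta)$. Its eigenvalues are therefore at least $\beta/(1+\beta)^2$. Hence
$$q\le\frac{J}{\beta(1+\beta)^{J-2}},\qquad V\le U\le Jq,\qquad S=(1+1/\beta)^J-1,$$
and $\varepsilon\to0$. By Lemma 3.3, $b\sim S/6$. The Pearson test is thus asymptotically valid for every $\beta>1$, and the Bregman test if and only if $\beta>1+\sqrt2$. For $1<\beta<1+\sqrt2$, the rejection probability of the Bregman test tends to one.

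## 6 Distribution of the Pearson statistic at the threshold

Fix one of the two sampling schemes. Let $\mathscr C(I,J,m)$ be the class of all true distributions, with all expected counts at least $m$, under relational models with a $0$–$1$ design of size $J\times I$. The restriction $I\le2^J$ below admits every size for which a design with distinct columns exists.

**Theorem 6.1.** Let $(I,J,m)$ run through any sequence with $J<I\le2^J$ and $m\ge1$. Under either sampling scheme,
$$\sup_{\mathscr C(I,J,m)}\rho(X^2)\to0\quad\text{if and only if}\quad\frac1m\sqrt{\frac{IJ}{K}}\to0.$$
If $\delta\to\infty$, the supremum over $\mathscr C(I,J,m)$ of the rejection probability of the Pearson test, at any fixed nominal level, tends to one.

*Proof.* Sufficiency follows from Theorem 5.3 and Corollary 3.2. For necessity, pass to a subsequence on which $\delta\ge\delta_0>0$.

If $J$ is bounded, then $I$ and $J$ may be taken constant, and $m$ is at most some integer $m_0$. Take a fixed design with the overall effect and all expected counts equal to $m_0$. Then $X^2$ has a fixed discrete distribution, so the supremum stays away from zero.

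From now on, let $J\to\infty$, and put
$$\mu=\delta_0^{-1}\sqrt{IJ/K}\ge m.$$
A model with smallest expected count $\mu$ is constructed first. Its likelihood equations are then reduced to one equation, from which the limit of $X^2$ is obtained.

*The design.* Start with one cell, of weight $1$. A step consists of choosing a set of existing cells, adding a new cell whose weight is minus their total weight, and adding a row that indicates the chosen set together with the new cell. After $J$ steps, the resulting $J\times(J+1)$ matrix has rank $J$, and its kernel is spanned by the vector $d$ of weights.

In the first steps, choose alternately all cells of positive weight and all cells of negative weight. Step $j$ then produces the weight $(-1)^jF_j$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers. Stop at the first odd $k$ with $L:=F_k\ge\sqrt{JK}$, and call the cell of weight $-L$ special. Then $L\le3\sqrt{JK}$. Since $K\le2^J$, also $k\le0.73J$ for large $J$.

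In each of the next $a=J-k-1$ steps, choose only the cell of weight $-1$. This produces $a$ cells of weight $1$, called ordinary. For large $J$, $J/4\le a\le J$. In the last step choose all cells, which supplies the overall effect. The cells that are neither ordinary nor special are called auxiliary.

Finally, replace the column of the special cell by $K$ copies of it. The result is a $0$–$1$ design $\mathbf A$ of size $J\times I$ and rank $J$. A vector belongs to its row space exactly when it is constant on the copies and, with the copies counted once, orthogonal to $d$.

*The true parameter.* The auxiliary cells include weights of both signs. So there are $y_j>0$ with $\sum_{\rm aux}d_jy_j=0$. Give the ordinary cells and the copies expected count $\mu$, and give the auxiliary cells expected counts $\lambda_j=\mu\exp(\varphi y_j)$, where $\varphi>0$.

This vector belongs to the model for intensities. Its total $N$ is an integer for an unbounded set of values of $\varphi$, and, by the overall effect, $\lambda/N$ belongs to the model for probabilities. The fitted counts are the same function of the data under both schemes.

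*The likelihood equation.* Let $Y_1,\dots,Y_a$ be the ordinary counts and $W$ the total count of the copies. Consider the fitted values $Y_i+t$ in the ordinary cells, $(W-Lt)/K$ in each copy, and $Y_j+d_jt$ in the auxiliary cells. They preserve the subset sums for every $t$. When positive, they are the MLE if $t$ is a root of
$$\Psi(t)=\sum_{i=1}^a\log\frac{Y_i+t}{\mu}-L\log\frac{W-Lt}{K\mu}+\sum_{\rm aux}d_j\log\frac{Y_j+d_jt}{\lambda_j}.$$
Let $X_0^2=\sum_{\rm copies}(Y_l-W/K)^2/(W/K)$. Direct substitution shows that, at the root,
$$X^2=\Big(1+\frac{Lt}{W-Lt}\Big)X_0^2+t^2\Psi'(t).\tag{9}$$

For fixed $I,J,\mu$, let $\varphi\to\infty$. The auxiliary sum in $\Psi$ and its derivative tend to zero in probability, uniformly on $|t|\le\mu$. Under multinomial sampling, the other counts converge in total variation to independent $Pois(\mu)$ variables. Choose $\varphi$ so large that the sum and its derivative are at most $1/(J\mu)$ in absolute value with probability at least $1-1/J$, and that the total variation distance is at most $1/J$. In what follows, the auxiliary terms are then negligible, and the other counts may be treated as independent Poisson variables.

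*The root.* Pass to a subsequence on which $L^2/(aK)\to\omega\in[1,36]$, and put $\nu=a/\mu$. By the choice of $\mu$,
$$\mu\to\infty,\qquad a=O(\mu^2),\qquad\nu=O(\sqrt K),\qquad L/\mu=O(\sqrt K).$$
The Chernoff bound gives $\max_{i\le a}|Y_i/\mu-1|=o_p(1)$. Chebyshev's inequality gives $\sum_{i\le a}(Y_i/\mu-1)^2=\nu(1+o_p(1))$.

Let $G_1$ and $G_2$ be the standardized versions of $\sum_{i\le a}Y_i$ and $W$, and let
$$G=(\sqrt\omega\,G_2-G_1)/\sqrt{1+\omega},$$
which is asymptotically standard normal. Expanding the logarithms yields
$$\Psi(0)=-\frac\nu2(1+o_p(1))-\sqrt{(1+\omega)\nu}\,(G+o_p(1)).$$

Put $t_*=1+\nu^{-1/2}$, so that $\Psi(0)=O_p(\nu t_*)$. Both $t_*/\mu$ and $Lt_*/(K\mu)$ are $O(\mu^{-1/2})$. Hence, for each fixed $M$, uniformly on $|t|\le Mt_*$, the fitted values are positive with probability tending to one, and
$$\Psi'(t)=(1+\omega)\nu\,(1+o_p(1)).$$
A root, and with it the MLE, therefore exists with probability tending to one. It satisfies
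$$t=\frac{1+o_p(1)}{2(1+\omega)}+\frac{G+o_p(1)}{\sqrt{(1+\omega)\nu}},\qquad t^2\Psi'(t)=\Big\{G+o_p(1)+\frac{\sqrt\nu\,(1+o_p(1))}{2\sqrt{1+\omega}}\Big\}^2.\tag{10}$$

*The limit.* On a further subsequence, $K$ is either constant or tends to infinity.

If $K$ is constant, it may be assumed that $\nu\to\nu_0$, where $\nu_0\ge\delta_0\sqrt K/4$. By the central limit theorem, $X_0^2$ and $G$ converge jointly to independent $\chi^2_{K-1}$ and standard normal variables. By (9) and (10), the limit of $X^2$ is noncentral $\chi^2_K$, with noncentrality
$$\frac{\nu_0}{4(1+\omega)}\ge\frac{\delta_0\sqrt K}{592}.$$

If $K\to\infty$, apply Corollary 5.4(i) to the one-parameter model on the $K$ copies. It shows that $(X_0^2-K)/\sqrt K$ converges to $\mathcal N(0,2)$. Since $L/(\mu\sqrt\nu)=O(\sqrt{K/\mu})$, equations (9) and (10) give
$$X^2=X_0^2+\frac{a+2L}{4(1+\omega)\mu}+o_p(\sqrt K).$$
Here $\sqrt{IJ}/4\le a+2L\le7\sqrt{IJ}$. So, on a subsequence,
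$$\mathcal L\big\{(X^2-K)/\sqrt K\big\}\to\mathcal N(\gamma,2),\qquad\delta_0/592\le\gamma\le\delta_0.\tag{11}$$

In both cases $\rho(X^2)$ stays away from zero, which proves necessity. Moreover, by Chebyshev's inequality, the rejection probabilities under these limit laws tend to one as $\delta_0\to\infty$, uniformly in $K$. If $\delta\to\infty$, then $J\to\infty$, and the construction applies to every subsequence with every $\delta_0$. This proves the last assertion. ∎

The same models show that the order $\varepsilon^{1/2}$ in Theorem 5.3 is exact. Take $J\le K$ and $\delta_0\le1$. By Corollary 3.2, $\limsup\varepsilon\le67\delta_0^2$. On the other hand, (11) with the test function $f=\sin$ gives $\liminf\rho_*(X^2)\ge\delta_0/C$.

## Appendix

**Proof of Lemma 3.1**

The positive vector $\ell=-\log p$ is in the row space of $\mathbf A$, so $\lambda^{1/2}\ell\in\mathcal M$. Therefore
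$$D^2\ge\frac{(\sum_i\lambda_i\ell_i)^2}{\sum_i\lambda_i\ell_i^2}\ge N\,\frac{\sum_ip_i\ell_i}{\max_i\ell_i}.$$
Let $T=\sum_i1/p_i=NS$. Then $T\ge I^2$ and $\max_i\ell_i\le\log T$.

Put $z=I/(4T)\le1/8$. Fewer than $I/4$ cells have $p_i<z$, and at most one has $p_i>1/2$. Hence at least $I/4$ cells have $z\le p_i\le1/2$. In these cells, by concavity,
$$p_i\ell_i\ge z\log(1/z)\ge(z/2)\log T.$$
Thus $\sum_ip_i\ell_i\ge I^2\log T/(32T)$, and $D^2\ge NI^2/(32T)=I^2/(32S)$. ∎

**Proof of Lemma 3.3**

Let $Y^-$ have the distribution $Pois(\lambda)$ for intensities and $Mult(N-1,p)$ for probabilities. Let $1_k$ be the $k$th unit vector. For any function $F$ of polynomial growth,
$$\operatorname{Var}F(Y)\le\sum_k\lambda_k\,\mathbb E\{F(Y^-+1_k)-F(Y^-)\}^2.\tag{12}$$
For intensities, this is the Poisson Poincaré inequality (Klaassen, 1985), applied coordinatewise. For probabilities, it follows from the Efron–Stein (1981) inequality for the $N$ draws, each conditional variance being bounded by the second moment about $F(Y^-)$.

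Write $B(Y,\lambda)-X^2(Y,\lambda)=\sum_if_i(Y_i)$. Dropping the index,
$$f(y)=\lambda\,\phi(y/\lambda-1),\qquad\phi(t)=2\{(1+t)\log(1+t)-t\}-t^2.$$
For $t\ge-1$,
$$|\phi(t)|\le t^2,\qquad|\phi(t)+t^3/3-t^4/6|\le C|t|^5.$$
If $\lambda<1$, the first inequality gives $|\mathbb Ef(Y)|\le1$. If $\lambda\ge1$, the third and fourth central moments of $Y$ are $\lambda(1-p)(1-2p)$ and $3\lambda^2(1-p)^2+O(\lambda)$, with $p=0$ for intensities. The fifth absolute central moment is $O(\lambda^{5/2})$. Hence
$$\mathbb Ef(Y)=\frac{1-p^2}{6\lambda}+O(\lambda^{-3/2}).$$
Summing over the cells proves both claims about $b$.

Next, $|\phi'(t)|\le2t^2/(1+t)$ for $t>-1$, and $f(1)-f(0)=-2\log\lambda-1/\lambda$. Therefore, for all integers $y\ge0$,
$$|f(y+1)-f(y)|\le8\,\frac{(y-\lambda)^2+1}{\lambda(y+1)}\le\frac{C\xi(y)^2}{\lambda},\qquad\xi(y)=1+\frac{(y-\lambda)^2}{\lambda+1}.$$
The second inequality uses $(\lambda+1)/(y+1)\le16\xi(y)$, which is checked separately for $y\ge\lambda/2$ and $y<\lambda/2$. The eighth moment of $Y^--\lambda$ is at most $C(\lambda+1)^4$, so $\mathbb E\xi(Y^-)^4\le C$. The variance bound now follows from (12). ∎

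**Proof of Lemma 4.1**

Let $\alpha,\beta,\gamma$ be vectors orthogonal to $e$. Then
$$\mathbb E\langle\alpha,Z\rangle^2\le\|\alpha\|^2,\qquad\mathbb E\langle\alpha,Z\rangle\langle\beta,Z\rangle\langle\gamma,Z\rangle=c_2\sum_k\alpha_k\beta_k\gamma_ks_k,\tag{13}$$
$$\mathbb E\langle\alpha,Z\rangle^2\langle\beta,Z\rangle^2=c_1\big(\|\alpha\|^2\|\beta\|^2+2\langle\alpha,\beta\rangle^2\big)+c_2\sum_k\alpha_k^2\beta_k^2s_k^2.\tag{14}$$
For intensities, these follow from the Poisson cumulants, with $c_1=c_2=1$. For probabilities, $\langle\alpha,Z\rangle$ is a sum of $N$ independent centred variables, each taking the value $\alpha_ks_k$ with probability $p_k$. Expanding the products gives the formulas with $c_1=1-1/N$ and $c_2=1$.

The same expansion applies to $s(Y^--\lambda)$, with other constants $c_1,c_2\in[0,1]$. All bounds of the lemma therefore also hold when $Y$ is replaced by $Y^-$.

The columns $P_i$ and $R_i$ of the two projections are orthogonal to $e$, and $\langle P_i,R_i\rangle=0$. By (3), $P_{ik}^2s_k^2\le qh_i$. So (14) gives
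$$\mathbb Eu_i^4\le(3+q)h_i^2,\qquad\mathbb Eu_i^2r_i^2\le(1+q)h_i.$$

Let $\circ$ denote the entrywise product of matrices, and let $\operatorname{diag}\mathbf R$ be the vector of diagonal entries of $\mathbf R$. By (14),
$$\mathbb E\|\mathbf H(sr^2)\|^2=c_1\|\mathbf H(s\operatorname{diag}\mathbf R)\|^2+2c_1\,s'(\mathbf H\circ\mathbf R\circ\mathbf R)s+c_2\sum_ks_k^2\|\mathbf H(sR_k^2)\|^2.$$
The Schur product theorem gives $0\preceq\mathbf H\circ\mathbf R\circ\mathbf R\preceq\mathbf I$, and (3) gives $\|\mathbf H(sR_k^2)\|^2\le q$. The right hand side is thus at most $(3+q)S$.

Bounding the operator norm by the Frobenius norm,
$$\Gamma^2\le\sum_{i,j}H_{ij}^2s_i^2s_j^2r_i^2r_j^2.$$
Use (14), together with $H_{ij}^2s_i^2s_j^2\le q^2$ and $2s_i^2s_j^2\le s_i^4+s_j^4$, to obtain
$$\mathbb E\Gamma^2\le3\sum_ih_is_i^4+q^2\sum_ks_k^2\le4qS.$$

Finally, for probabilities, $\zeta=\langle\alpha,Z\rangle$ with $\alpha=\mathbf Rn=n-\langle n,e\rangle e$. Here $\|\alpha\|\le1$ and $\alpha_k^2s_k^2\le2q+2/N\le4$. Hence $\mathbb E\zeta^4\le7$ by (14). ∎

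**Proof of Lemma 5.1**

Each of the three variables equals $F(Z)$, where
$$F(z)=\sum_is_i(\mathbf Pz)_i(\mathbf Qz)_i(\tilde{\mathbf Q}z)_i,\qquad\mathbf Q,\tilde{\mathbf Q}\in\{\mathbf P,\mathbf R\}.$$
By (13) and the Schur product theorem,
$$0\le\mathbb EF(Z)=s'(\mathbf P\circ\mathbf Q\circ\tilde{\mathbf Q})s\le s'(\mathbf P\circ\mathbf I)s\le\sum_iv_i\le\sqrt{SU}.$$
It remains to show that $\operatorname{Var}F(Z)\le CS$. Adding one count to cell $k$ increases $Z_k$ by $s_k$. As $F$ is cubic, (12) implies
$$\operatorname{Var}F(Z)\le3\sum_k\mathbb E\{(\partial_kF)^2+s_k^2(\partial_k^2F)^2+s_k^4(\partial_k^3F)^2\},\tag{15}$$
where the derivatives, and $u$ and $r$ below, are evaluated at $z=s(Y^--\lambda)$.

The gradient of $F$ is a sum of three vectors. The norm of each is bounded by one of $\|su^2\|$, $\|sur\|$ and $\|\mathbf H(sr^2)\|$. By Lemma 4.1, $\mathbb E\|\nabla F\|^2\le CS$.

The second derivatives are
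$$\tfrac12\partial_k^2F=\langle sP_kQ_k,\tilde{\mathbf Q}z\rangle+\langle sP_k\tilde Q_k,\mathbf Qz\rangle+\langle\mathbf P(sQ_k\tilde Q_k),z\rangle.$$
By (3), $s_i^2P_{ik}^2\le q$. So $\|sP_kQ_k\|$ and $\|sP_k\tilde Q_k\|$ are at most $\sqrt q$. Also by (3),
$$\|\mathbf P(sQ_k\tilde Q_k)\|\le\sqrt q\sum_i|Q_{ik}\tilde Q_{ik}|\le\sqrt q.$$
Hence $\mathbb E(\partial_k^2F)^2\le Cq$ by (13).

Lastly,
$$s_k|\partial_k^3F|\le6\sum_i|s_is_kP_{ik}|\,|Q_{ik}\tilde Q_{ik}|\le6q.$$
The right hand side of (15) is therefore at most $C(1+q+q^2)S\le CS$. ∎

**Proof of Lemma 5.2**

Put $\kappa=S/K$; it may be assumed that $\kappa\le1$. Intensities are considered first.

The following case of Theorem 1.1 of Bobkov (2018) is used. If $\xi_l$ are independent and centred, with $\sum_l\mathbb E\xi_l^2=1$, then their sum can be coupled with a standard normal variable $G$ so that
$$\mathbb E\Big(\sum_l\xi_l-G\Big)^4\le C\sum_l\mathbb E\xi_l^6.$$
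For $\lambda_i\ge1$, write $Y_i$ as a sum of $\lfloor\lambda_i\rfloor$ independent Poisson variables with equal means. This gives a coupling with $\mathbb E(Z_i-G_i)^4\le C/\lambda_i^2$. For $\lambda_i<1$, take any coupling. Since $\mathbb EZ_i^4=3+1/\lambda_i$, in both cases
$$\mathbb E(Z_i-G_i)^2+\mathbb E(Z_i^2-G_i^2)^2\le C/\lambda_i.$$

Take the pairs $(Z_i,G_i)$ to be independent. Then $\|\mathbf RG\|^2\sim\chi^2_K$, and
$$\|r\|^2-\|\mathbf RG\|^2=\sum_iR_{ii}(Z_i^2-G_i^2)+2\sum_{i<j}R_{ij}(Z_iZ_j-G_iG_j).$$
The terms are centred and uncorrelated, and $\mathbb E(Z_iZ_j-G_iG_j)^2\le C(1/\lambda_i+1/\lambda_j)$. Because $\sum_jR_{ij}^2\le1$, the second moment of the difference is at most $CS$. The bound on $\rho_*$ follows directly, and the bound on $\rho$ follows from (6) with $h=\kappa^{1/3}$. This argument is valid for any orthogonal projection of rank $K$.

For probabilities, let $\xi_1,\xi_2,\dots$ be independent vectors, equal to $s_kR_k$ with probability $p_k$. They are centred, because $\mathbf Re=0$, and have covariance matrix $\mathbf R/N$. Let $\tilde N\sim Pois(N)$ be independent of them. The vector $r$ can be represented as $\sum_{l\le N}\xi_l$. The vector $\tilde r=\sum_{l\le\tilde N}\xi_l$ is the same projection of standardized independent Poisson counts, so the first part applies to it.

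Let $\alpha$ be the sum of the first $\min(N,\tilde N)$ vectors and $\beta$ the sum of the next $|N-\tilde N|$. One of $r,\tilde r$ is $\alpha$, and the other is $\alpha+\beta$. Given $\tilde N$ and $\alpha$, the variable $\langle\alpha,\beta\rangle$ is centred. Since $\mathbb E|N-\tilde N|\le\sqrt N$ and $NS\ge I^2$,
$$\max\{\mathbb E\|\beta\|^2,\ \mathbb E\langle\alpha,\beta\rangle^2\}\le K/\sqrt N\le\sqrt S.$$
Taylor's theorem, applied conditionally on $\tilde N$ and $\alpha$, gives
$$\rho_*(\|r\|^2)\le\rho_*(\|\tilde r\|^2)+\frac{\mathbb E\|\beta\|^2}{\sqrt K}+\frac{2\,\mathbb E\langle\alpha,\beta\rangle^2}{K}\le C\kappa^{1/2}.$$

For the distance $\rho$, take $h=\kappa^{1/6}$. If $K\ge2$, use (6) with the term $Ch$, together with
$$\mathbb P\big(\,|\|r\|^2-\|\tilde r\|^2|>h\sqrt K\,\big)\le C\kappa^{1/2}/h^2.$$
If $K=1$, compare the norms instead. They differ by more than $h$ with probability at most $\mathbb E\|\beta\|^2/h^2\le\kappa^{1/2}/h^2$, and $\sqrt{\chi^2_1}$ has a bounded density. In both cases $\rho(\|r\|^2)\le C\kappa^{1/6}$. ∎
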